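\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nm}[1]{\lVert#1\rVert_2}
\newcommand{\no}[1]{\lVert#1\rVert_1}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\blkdiag}{\mathrm{blkdiag}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}\newcommand{\br}{\mathbf r}
\newcommand{\bt}{\mathbf t}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bphi}{\boldsymbol\phi}

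\begin{document}
\title{Near-Optimal One-Round Communication for Distributed Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the communication needed to solve $\ell_1$-regularized least squares to relative error $\eps$ when $L$ nodes hold the rows of the data and each sends one message to a central node. For normalized data with $d$ variables, penalty $\lambda$ and heterogeneity measure $\nu\le L$, the existing block-diagonal sketch sends about $\nu d/(\eps^2\lambda^2)$ numbers. We show that, for small $\eps$ and $\lambda$, large $d$ and $\nu\ge2$, the optimal cost is
\[
\frac{d}{\eps\lambda^2}\,\min\Big\{L,\ \frac{\nu}{\eps+\lambda^2},\ \frac1\eps+\frac1{\lambda^2}\Big\}.
\]
The first two terms are attained by a smaller block-diagonal Gaussian sketch. The third depends on neither $L$ nor $\nu$. It is attained by sampling individual entries, with a decoder whose running time is exponential in $1/\lambda^2$; a polynomial-time decoder also achieves a cost independent of $L$ and $\nu$. The lower bound applies to every one-round protocol. We also reduce the sketch stored at the central node from $O(\log d/(\eps^2\lambda^2))$ rows to $O((\log d+1/\eps)/\lambda^2)$ rows.
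\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} the rows of a matrix $\bA\in\mathbb R^{n\times d}$ and a vector $\bb\in\mathbb R^n$ be divided among $L$ nodes, with node $\ell$ holding the block $\bB_\ell=[\bA_\ell,\bb_\ell]$ of $\bB:=[\bA,\bb]$. A central node wishes to minimize the LASSO objective~\cite{tibshirani}
\[
F(\bx):=\nm{\bA\bx-\bb}^2+\lambda\no{\bx},\qquad \bx\in\mathbb R^d .
\]
We write $\OPT$ for the minimum, and call $\bx$ \emph{$\eps$-optimal} if $F(\bx)\le(1+\eps)\OPT$. Following~\cite{mai,sck}, the data is normalized so that $\nm\bA\le1$ and $\nm\bb\le1$.

Each node compresses its block and uploads the result once. This models sensors and edge devices that cannot take part in an iterative solver. The total size of the uploads may depend on $L$, and on the \emph{heterogeneity measure}
\[
\nu:=\frac{\sum_{\ell=1}^L\nm{\bB_\ell}^2}{\nm\bB^2}\in[1,L]
\]
introduced by Shashank S, Chakraborty and Kar~\cite{sck}. We find the optimal dependence on both, and on $\eps$ and $\lambda$. In particular, the cost stops growing once $L$ and $\nu$ pass a threshold set by $\eps$ and $\lambda$.

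\subsection{Existing Work and Research Question}

Three kinds of sketches bear directly on this problem.

\emph{Centralized sketch.} Mai et al.~\cite[Thm.~12]{mai} show that a Gaussian sketch with $O(\log(d/\delta)/(\eps^2\lambda^2))$ rows yields an $\eps$-optimal point with probability $1-\delta$. Their lower bound for oblivious sketches, $\Omega(\log(\lambda d)/\lambda^2)$ rows~\cite[Thm.~13]{mai}, leaves the dependence on $\eps$ undetermined.

\emph{Block-diagonal sketches.} The closest work is~\cite{sck}, which builds on localized sketching~\cite{srinivasa}. Up to logarithmic factors, its nodes send $\nu/(\eps^2\lambda^2)$ rows in total. To our knowledge, this is the best sketching bound available for the problem. It is linear in $L$ when $\nu=L$, and no communication lower bound accompanies it.

\emph{Sampling of entries.} Coordinated threshold sampling~\cite{daliri} estimates the inner product of two unit vectors with variance $O(1/M)$ from $M$ entries of each; see~\cite{daliri2} for matrix products. This controls single entries of $\bB^\top\bB$. It does not exploit the cancellation between columns that keeps $\nm{\bA\bx-\bb}$ below $1$ when $\no\bx$ is of order $1/\lambda$.

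These results leave the following question.
\begin{quote}
\emph{(Q) What is the least total communication with which one round of messages yields an $\eps$-optimal point, and must it keep growing with $\nu$?}
\end{quote}

\subsection{Contributions}

\begin{enumerate}
\item \emph{A smaller block-diagonal sketch.} An expected total of
\[
O\Big(\frac{\log(2d/\delta)}{\eps\lambda^2}\min\Big\{L,\frac{\nu}{\eps+\lambda^2}\Big\}\Big)
\]
rows suffices (Theorem~\ref{thm:block}). The bound of~\cite{sck} has $\nu/\eps$ in place of the minimum. A second stage leaves $O(\lambda^{-2}(\log(2d)+\eps^{-1}\log(2/\delta)))$ rows (Theorem~\ref{thm:two}), which improves on~\cite{mai} even for a single node.

\item \emph{Communication independent of $L$ and $\nu$.} For every partition of the rows, an expected total of
\[
O\Big(\frac{d\log(2d/\delta)}{\eps^2\lambda^2}+\frac{d\log(2d/\eps)}{\eps\lambda^4}\Big)
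\]
sampled entries suffices (Theorem~\ref{thm:entry}). The main ingredient is an estimator that does exploit cancellation between columns (Theorem~\ref{thm:ip}).

\item \emph{A matching lower bound.} For small $\eps$ and $\lambda$, $\nu\ge2$ and $d\ge\eps^{-2}+\lambda^{-4}$, no one-round protocol improves on the better of these two sketches by more than a factor $O(\log d\,\log(dL))$ (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection{Related Work}

\emph{Distributed regression.} The communication complexity of regression with interaction is studied in~\cite{vww,ghadiri}. One-shot sparse regression under statistical models is treated in~\cite{lee}, and the averaging of locally sketched least-squares solutions in~\cite{yang}. The work~\cite{kacham} proves an $\Omega(d)$ lower bound for approximating the optimal LASSO value. Our results concern worst-case data and the recovery of a solution.

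\emph{Techniques.} Several ingredients are known. A $1/\eps$ rate for sketched least squares is due to~\cite{sarlos}, and the use of Gaussian widths localized at the optimum to~\cite{pw15}. Bounding the number of active LASSO coordinates through $\nm\bA$ is classical~\cite{brt}. Block-diagonal sketches are analyzed with chaos processes in~\cite{srinivasa,sck}. Our sampler is a multilevel form of threshold sampling~\cite{daliri}. Its estimator draws on precision sampling~\cite{ako} and on randomized telescoping sums~\cite{rhee}. Refinement with fresh sketches follows the pattern of~\cite{pw16}, and the positive semidefinite correction of an estimated Gram matrix comes from~\cite{datta}. The lower bound is an indexing argument with appended query rows, as in~\cite{cw,woodruff}.

\subsection{Organization}

Section~\ref{sec:setup} defines the model, recalls the bound to be improved, and states and discusses the results. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:bits} converts the upper bounds from real numbers to bits.

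\subsection{Notation}

Vectors and matrices are bold. We write $\nm\cdot$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The $j$th column of $\bA$ is $\ba_j$, and $\be_j$ is a standard basis vector. For $\bv\in\mathbb R^n$, $\bv_\ell$ is its restriction to the rows of node $\ell$. For $\bu\in\mathbb R^d$, $\bu_J$ is its restriction to the index set $J$. The number $a$ clipped to $[-c,c]$ is $[a]_c$, and $a_+:=\max\{a,0\}$. For a bounded set $\mathcal V$ and a standard Gaussian vector $\bg$, let $w(\mathcal V):=\mathbb E\sup_{\bv\in\mathcal V}|\ip\bg\bv|$ and $\rad(\mathcal V):=\sup_{\bv\in\mathcal V}\nm\bv$. The constants $c_0,c_1,\dots$ and those implicit in $O$, $\Omega$ and $\Theta$ are absolute.

\section{Problem Setup and Main Results}
\label{sec:setup}

\subsection{Problem Setup and Key Assumptions}

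\textbf{Problem Setup.} In a \emph{one-round protocol}, node $\ell$ sends a possibly empty bit string determined by $\ell$, $\bB_\ell$ and shared randomness. The central node computes its output from these strings and the randomness. The parameters $d,L,\eps,\lambda,\delta$ are known to all. Blocks may be zero, and $\nu:=1$ if $\bB=\mathbf 0$.

\textbf{Key Assumptions.} Throughout,
\begin{equation}
\nm\bA\le1,\qquad\nm\bb\le1,\qquad\eps,\lambda,\delta\in(0,1). \label{eq:assume}
\end{equation}
Set $\eta_\ell:=\nm{\bB_\ell}^2$ and $\mu:=\eps\lambda^2$. From~\eqref{eq:assume} we get $\OPT\le1$, $\eta_\ell\le\nm\bB^2\le2$, $\sum_\ell\eta_\ell\le2\nu$ and $\|\bB\|_F^2\le d+1$.

Given $\bar\nu$, an input is \emph{admissible} if it satisfies~\eqref{eq:assume} and $\nu\le\bar\nu$. The cost of a protocol is the supremum, over admissible inputs, of the expected total number of bits sent. Let $\mathsf C(d,L,\bar\nu,\eps,\lambda)$ be the infimum of the cost over protocols that return an $\eps$-optimal point with probability at least $2/3$ on every admissible input.

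\subsection{Existing Results}

Our baseline is the following theorem. It is used only for comparison.

\begin{theorem}[{\cite[Thms.~5 and~7]{sck}}]
\label{thm:sck}
Let $m_0:=\eps^{-2}\lambda^{-2}\log\big((2d+2)\log(2/(\eps\lambda))/\delta\big)$. After $\nm\bb$ has been aggregated and broadcast, the nodes can apply a block-diagonal Gaussian sketch with $O(\nu m_0+L)$ rows whose LASSO solution is $O(\eps)$-optimal with probability at least $1-\delta$. A second Gaussian sketch reduces the number of rows to $O(m_0)$ with the same guarantee.
\end{theorem}

The term $L$ accounts for rounding the local sketch sizes up to integers. Each row consists of $d+1$ numbers.

\subsection{Main Results}

\subsubsection{Block-Diagonal Sketch}
Let $M:=c_1\mu^{-1}\log(2d/\delta)$. A node with $\eta_\ell=0$ stays silent. Every other node sets
\begin{equation}
\bar m_\ell:=M\min\Big\{1,\frac{\eta_\ell}{\eps+\lambda^2}\Big\},\qquad m_\ell:=\lceil\bar m_\ell\rceil,\qquad p_\ell:=\min\{1,\bar m_\ell\}. \label{eq:alloc}
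\end{equation}
It independently draws $\xi_\ell\sim\mathrm{Bernoulli}(p_\ell)$ and a matrix $\bG_\ell$ with $m_\ell$ rows and i.i.d.\ $\mathcal N(0,1/m_\ell)$ entries. It puts $\bS_\ell:=\xi_\ell\bG_\ell/\sqrt{p_\ell}$, and sends $\bS_\ell\bB_\ell$ if $\xi_\ell=1$. Write $\bS:=\blkdiag(\bS_1,\dots,\bS_L)$ and $F_\bS(\bx):=\nm{\bS(\bA\bx-\bb)}^2+\lambda\no\bx$.

\begin{theorem}
\label{thm:block}
If $c_1$ is sufficiently large, then with probability at least $1-\delta/2$ every minimizer of $F_\bS$ is $\eps$-optimal. The expected number of rows sent is at most
\[
\frac{4c_1\log(2d/\delta)}{\eps\lambda^2}\min\Big\{L,\frac\nu{\eps+\lambda^2}\Big\}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:pblock}.

\subsubsection{Two-Stage Sketch}
As in~\cite{sck}, the central node may compress what it receives. Far fewer rows are needed than in Theorem~\ref{thm:sck}.

\begin{theorem}
\label{thm:two}
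Let $\bS$ be the sketch of Theorem~\ref{thm:block}, or the identity. Let $\widetilde\bS$ be independent of $\bS$, with $\widetilde m$ rows and i.i.d.\ $\mathcal N(0,1/\widetilde m)$ entries, where
\[
\widetilde m\ge\frac{c_2}{\lambda^2}\Big(\log(2d)+\frac{\log(2/\delta)}\eps\Big)
\]
and $c_2$ is sufficiently large. With probability at least $1-\delta$, every minimizer of $F_{\widetilde\bS\bS}$ is $\eps$-optimal.
\end{theorem}

The proof is given in Section~\ref{sec:ptwo}.

\subsubsection{Entry-Sampling Sketch}
For a rate $M\ge1$ and levels $s=0,1,2,\dots$, let
\[
t_s:=2^{-s}/\sqrt M,\qquad\pi_s:=4^{-s}=Mt_s^2 .
\]
Let $\bB^{(s)}$ be $\bB$ with all entries of magnitude less than $t_s$ replaced by zero. Draw independent $\xi_{is}\sim\mathrm{Bernoulli}(\pi_s)$. Whenever $\xi_{is}=1$, the holder of row $i$ sends the nonzero entries of row $i$ of $\bB^{(s)}$, each labeled with its position and with $s$. We call the result an \emph{$M$-sample}. Its expected number of entries is
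\begin{equation}
\sum_{i,j}\ \sum_{s:\,t_s\le|B_{ij}|}Mt_s^2\le\tfrac43M\|\bB\|_F^2\le\tfrac43M(d+1), \label{eq:size}
\end{equation}
whatever the partition.

\begin{theorem}
\label{thm:ip}
For $R>0$ and $\kappa,\omega\in(0,1/4]$, there is an estimator $E_{\kappa,\omega}(\by,\bu)$, computable from an $M$-sample, with the following property. Fix a vector $\by$ and a finite set $\mathcal V$ in the $\ell_1$ ball of radius $R$ in $\mathbb R^{d+1}$. With probability at least $1-\delta$, every $\bu\in\mathcal V$ satisfies
\begin{multline*}
\big|E_{\kappa,\omega}(\by,\bu)-\ip{\bB\by}{\bB\bu}\big|\le3\kappa\nm{\bB\by}^2+4\omega\nm{\bB\bu}^2\\
+\frac{c_3R^2}M\Big(\frac{\log(2d/\delta)}\kappa+\frac{\log(2|\mathcal V|/\delta)}\omega\Big).
\end{multline*}
\end{theorem}

The proof is given in Section~\ref{sec:pip}. The asymmetry of the bound is essential: the large quantity $\log|\mathcal V|$ is divided only by $\omega$, which will be a constant.

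\begin{theorem}
\label{thm:entry}
For every $L$ and every partition, one round of entry sampling yields an $\eps$-optimal point with probability at least $1-\delta$, in either of the following ways.

\noindent\textup{(i)} The expected total number of entries sent is
\[
O\bigg(\|\bB\|_F^2\Big(\frac{\log(2d/\delta)}{\eps^2\lambda^2}+\frac{\log(2d/\eps)}{\eps\lambda^4}\Big)\bigg).
\]
\noindent\textup{(ii)} The expected total number of entries sent is $O\big(\|\bB\|_F^2\log(2d/\delta)/(\eps^2\lambda^4)\big)$, and the central node runs in polynomial time.
\end{theorem}

The proof is given in Section~\ref{sec:pentry}.

\subsubsection{Communication Cost}
The two sketches together are optimal up to logarithmic factors.

\begin{theorem}
\label{thm:main}
There is $c_0>0$ such that the following holds for $\eps,\lambda\le c_0$, $2\le\bar\nu\le L$ and $d\ge\eps^{-2}+\lambda^{-4}$. With
\[
\Psi:=\frac1{\eps\lambda^2}\min\Big\{L,\ \frac{\bar\nu}{\eps+\lambda^2},\ \frac1\eps+\frac1{\lambda^2}\Big\},
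\]
we have
\[
\Omega(d\,\Psi)\le\mathsf C(d,L,\bar\nu,\eps,\lambda)\le O\big(d\,\Psi\log d\,\log(dL)\big).
\]
The lower bound holds even if all the norms $\nm{\bb_\ell}$ are announced beforehand at no cost.
\end{theorem}

The lower bound is proved in Section~\ref{sec:plower}, and the upper bound in Appendix~\ref{app:bits}. By its last sentence, the theorem also covers protocols that begin with the scalar exchange of~\cite{sck}.

\subsection{Discussion of the Main Results}

Ignoring logarithms and taking $\bar\nu=\nu$, the leading term of Theorem~\ref{thm:sck} exceeds $\Psi$ by the factor
\[
\max\Big\{\frac\nu{\eps L},\ 1+\frac{\lambda^2}\eps,\ \frac{\nu\lambda^2}{\eps+\lambda^2}\Big\}.
\]
This factor is bounded exactly when $\nu=O(\eps\min\{L,\lambda^{-2}\})$. In that range Theorem~\ref{thm:main} shows that the leading term of~\cite{sck} is essentially optimal, and outside it our sketches send less.

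Two examples from~\cite{sck} illustrate the gain. Blocks of equal norm with orthogonal row spaces have $\nu=L$. There the cost falls from $Ld/(\eps^2\lambda^2)$ to $Ld/(\eps\lambda^2)$, and it stops increasing at $L\approx1/\eps+1/\lambda^2$. Equally split Gaussian data with enough rows per node has $\nu=O(1)$. There the cost falls by the factor $1+\lambda^2/\eps$, and the additive term $Ld$ disappears.

If $1/d\le\eps\le\lambda^2$, Theorem~\ref{thm:entry}(i) sends $O(d\log(2d/\delta)/(\eps^2\lambda^2))$ entries. All the messages together then have the order of size of one centralized sketch of~\cite{mai}, however heterogeneous the data is.

\subsection{Computation Cost}

In Theorems~\ref{thm:block} and~\ref{thm:two}, the central node solves one ordinary LASSO problem. Their accuracy guarantees use only lower bounds on $\bar m_\ell$, so an overestimate of $\eta_\ell$ within a constant factor is enough.

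Entry sampling needs no matrix products or spectral norms at the nodes. However, the decoder of Theorem~\ref{thm:entry}(i) searches $(2d/\eps)^{O(1/\lambda^2)}$ candidates. The polynomial-time protocol of part~(ii) matches the third term of $\Psi$ when either $\eps$ or $\lambda$ is constant. We do not attain that term in polynomial time when both tend to zero.

\section{Proofs of the Main Results}
\label{sec:proofs}

\subsection{Proof Outline}

\begin{enumerate}
\item Section~\ref{sec:inter} shows that only $O(1/\lambda^2)$ coordinates are nearly active at the optimum, and collects concentration inequalities.
\item Sections~\ref{sec:pblock} and~\ref{sec:ptwo} use this fact to control Gaussian sketches on the set of $\eps$-optimal points.
\item Section~\ref{sec:pip} constructs the inner-product estimator, and Section~\ref{sec:pentry} uses it to halve the optimality gap repeatedly.
\item Section~\ref{sec:plower} hides random signs at the nodes so that $\eps$-optimal points reveal them.
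\end{enumerate}

\subsection{Intermediate Results}
\label{sec:inter}

Fix a minimizer $\bx^*$ of $F$, and let
\[
\br:=\bb-\bA\bx^*,\qquad J:=\{j:|\ip{\ba_j}\br|\ge\lambda/4\}.
\]

\begin{lemma}
\label{lem:struct}
The following hold.

\noindent\textup{(i)} $\bx^*$ is supported on $J$, and $|J|\le16\,\OPT/\lambda^2$.

\noindent\textup{(ii)} $F(\bx^*+\bu)-\OPT\ge\nm{\bA\bu}^2+\frac\lambda2\no{\bu_{J^c}}$ for every $\bu$.

\noindent\textup{(iii)} If $\nm\bb\le\lambda/2$, then $\mathbf 0$ minimizes $F$. In all cases, $\OPT\ge\min\{\nm\bb^2,\lambda^2/4\}$.

\noindent\textup{(iv)} \textup{(Zero test.)} Let $|f-\nm\bb^2|\le\frac14\nm\bb^2+\lambda^2/64$. If $f\le\lambda^2/8$, then $\nm\bb^2\le3\lambda^2/16$, so $\mathbf 0$ minimizes $F$. Otherwise $\OPT\ge\lambda^2/16$.
\end{lemma}
\begin{proof}
Optimality gives $2\bA^\top\br=\lambda\mathbf s$ with $\mathbf s\in\partial\no{\bx^*}$. Hence $|\ip{\ba_j}\br|=\lambda/2$ on the support of $\bx^*$. Also $|J|\lambda^2/16\le\nm{\bA^\top\br}^2\le\nm\br^2\le\OPT$, which proves~(i). For $\bx=\bx^*+\bu$, expanding the square gives
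\[
F(\bx)-\OPT=\nm{\bA\bu}^2+\lambda\sum_j(|x_j|-s_jx_j).
\]
Every summand is nonnegative, and off $J$ we have $x_j=u_j$ and $|s_j|<1/2$. This proves~(ii).

If $\nm\bb\le\lambda/2$, then $\mathbf 0$ satisfies the optimality condition. If $\bx^*\ne\mathbf 0$, then $\nm\br\ge\max_j|\ip{\ba_j}\br|=\lambda/2$. This proves~(iii). In~(iv), the first case gives $\frac34\nm\bb^2\le9\lambda^2/64$. The second gives $\frac54\nm\bb^2>7\lambda^2/64$, so $\nm\bb^2>\lambda^2/16$, and~(iii) applies.
\end{proof}

\begin{lemma}[{Bernstein inequalities~\cite[Thm.~2.10]{blm}, \cite[Thm.~1.4]{tropp}}]
\label{lem:bern}
Let $h>0$.

\noindent\textup{(i)} Let $Z_i$ be finitely many independent real random variables with $\sum_i\mathbb E|Z_i|^q\le\frac12q!\,VK^{q-2}$ for all integers $q\ge2$. Then $|\sum_i(Z_i-\mathbb EZ_i)|\le\sqrt{2Vh}+Kh$ with probability at least $1-2e^{-h}$. The hypothesis holds if $|Z_i|\le K$ and $\sum_i\mathbb EZ_i^2\le V$.

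\noindent\textup{(ii)} Let $\mathbf Z_i$ be finitely many independent centered symmetric $d\times d$ matrices with $\nm{\mathbf Z_i}\le K$ and $\nm{\sum_i\mathbb E\mathbf Z_i^2}\le V$. Then $\nm{\sum_i\mathbf Z_i}\le\sqrt{2Vh}+Kh$ with probability at least $1-2de^{-h}$.
\end{lemma}

\begin{lemma}
\label{lem:chaos}
Let $\bP_\ell$ be fixed matrices, and let $\bG_\ell$ be independent, with $m_\ell$ rows and i.i.d.\ $\mathcal N(0,1/m_\ell)$ entries. For a bounded set $\mathcal V$ and $h\ge1$, put
\[
\Gamma:=\big(w(\mathcal V)+\sqrt h\,\rad(\mathcal V)\big)\max_\ell\frac{\nm{\bP_\ell}}{\sqrt{m_\ell}},\qquad D^2:=\sup_{\bv\in\mathcal V}\sum_\ell\nm{\bP_\ell\bv}^2.
\]
With probability at least $1-2e^{-h}$,
\[
\sup_{\bv\in\mathcal V}\Big|\sum_\ell\big(\nm{\bG_\ell\bP_\ell\bv}^2-\nm{\bP_\ell\bv}^2\big)\Big|=O\big(\Gamma(\Gamma+D)\big).
\]
\end{lemma}
\begin{proof}
Consider a set of matrices $\mathbf M$ with Frobenius norms at most $D$, spectral norms at most $D'$, and Talagrand functional $\gamma_2$ in the spectral norm. By~\cite[Thm.~3.1]{kmr}, with probability at least $1-2e^{-h}$,
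\[
\sup_{\mathbf M}\big|\nm{\mathbf M\bg}^2-\|\mathbf M\|_F^2\big|=O\big(\Gamma'(\Gamma'+D)\big),\qquad\Gamma':=\gamma_2+\sqrt hD'.
\]
As in~\cite{sck}, apply this to $\mathbf M(\bv):=\blkdiag_\ell\big(m_\ell^{-1/2}\bI_{m_\ell}\otimes(\bP_\ell\bv)^\top\big)$. This map is linear, and $\nm{\mathbf M(\bv)}\le\nm\bv\max_\ell\nm{\bP_\ell}/\sqrt{m_\ell}$. The majorizing measure theorem~\cite[Thm.~8.6.1]{vershynin} states that $\gamma_2(\mathcal V,\nm\cdot)=O(w(\mathcal V))$. Hence $\Gamma'=O(\Gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}
\label{sec:pblock}

The row count follows from $\bar m_\ell\le p_\ell m_\ell\le2\bar m_\ell$ and $\sum_\ell\eta_\ell\le2\nu$. We discard zero blocks. If $\bb=\mathbf 0$, every sketched objective has the unique minimizer $\mathbf 0$, so here and in Section~\ref{sec:ptwo} we assume $\bb\ne\mathbf 0$. Let
\[
\rho^2:=\eps\,\OPT>0,\qquad\mathcal U:=\{\bu:F(\bx^*+\bu)\le\OPT+\rho^2\}.
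\]
By Lemma~\ref{lem:struct}(ii) and $\lambda\no\bx\le F(\bx)$, every $\bu\in\mathcal U$ satisfies
\begin{equation}
\nm{\bA\bu}\le\rho,\qquad\no{\bu_{J^c}}\le2\rho^2/\lambda,\qquad\no\bu\le3\,\OPT/\lambda. \label{eq:U}
\end{equation}
For any matrix $\bS$ with $n$ columns, define
\[
\mathcal D(\bS):=\sup_{\bu\in\mathcal U}\Big(\big|\nm{\bS\bA\bu}^2-\nm{\bA\bu}^2\big|+2\big|\ip{\bS\bA\bu}{\bS\br}-\ip{\bA\bu}\br\big|\Big).
\]

\begin{lemma}
\label{lem:suff}
If $\mathcal D(\bS)\le\rho^2/2$, then every $\bx$ with $F_\bS(\bx)<F_\bS(\bx^*)+\rho^2/2$ is $\eps$-optimal.
\end{lemma}
\begin{proof}
If $\bx$ is not $\eps$-optimal, some $\bx'$ between $\bx^*$ and $\bx$ has $F(\bx')=\OPT+\rho^2$. Then $F_\bS(\bx')-F_\bS(\bx^*)\ge\rho^2-\mathcal D(\bS)\ge\rho^2/2$. By convexity, $F_\bS(\bx)-F_\bS(\bx^*)\ge\rho^2/2$.
\end{proof}

We show that $\mathcal D(\bS)\le\rho^2/4$. Let $h:=\log(20(d+1)/\delta)$ and $\theta:=h/(\mu M)$. Then $\theta=O(1/c_1)$, so $\theta$ is as small as we wish. Since $\eta_\ell\le2$ and $\eps+\lambda^2\le2$, and since $\br=-\bB(\bx^*,-1)$ with $\no{\bx^*}\le1/\lambda$,
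\begin{equation}
\eta_\ell/\bar m_\ell\le2/M,\qquad\nm{\br_\ell}^2\le2\eta_\ell/\lambda^2,\qquad\nm\br\le1. \label{eq:basic}
\end{equation}

\emph{Step 1: fixed vectors.} For a set $I$ of nodes and fixed $\bv,\bv'\in\mathbb R^n$, let
\[
Z_I(\bv,\bv'):=\sum_{\ell\in I}\big(\ip{\bS_\ell\bv_\ell}{\bS_\ell\bv'_\ell}-\ip{\bv_\ell}{\bv'_\ell}\big).
\]
The rows of $\bS$ are independent, because $m_\ell=1$ whenever $\xi_\ell$ is random. Two standard Gaussians with any correlation satisfy $\mathbb E|gg'|^q\le\mathbb Eg^{2q}\le2^qq!$. The contribution of one row to $\ip{\bS_\ell\bv_\ell}{\bS_\ell\bv'_\ell}$ thus has $q$th absolute moment at most $p_\ell\,q!\,\big(2\nm{\bv_\ell}\nm{\bv'_\ell}/(p_\ell m_\ell)\big)^q$. By Lemma~\ref{lem:bern}(i), with probability at least $1-2e^{-h}$,
\begin{equation}
|Z_I(\bv,\bv')|\le4\Big(h\sum_{\ell\in I}\frac{\nm{\bv_\ell}^2\nm{\bv'_\ell}^2}{\bar m_\ell}\Big)^{1/2}+2h\max_{\ell\in I}\frac{\nm{\bv_\ell}\nm{\bv'_\ell}}{\bar m_\ell}. \label{eq:bilinear}
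\end{equation}
Take all nodes and $\bv'=\bv$. By~\eqref{eq:basic}, the right side is at most $4\sqrt{2\theta\mu}\,\nm\bv+4\theta\mu$ for a column $\bv$ of $\bB$, and at most $8\sqrt\theta+8\theta$ for $\bv=\br$. For small $\theta$, therefore,
\begin{equation}
\nm{\bS\br}\le2,\qquad\big|\nm{\bS\bv}^2-\nm\bv^2\big|\le\tfrac14\nm\bv^2+\tfrac{\lambda^2}{128}\quad\text{for every column $\bv$ of $\bB$}. \label{eq:norms}
\end{equation}

\emph{Step 2: the quadratic term.} Let $\mathbf H:=\bA^\top\bA+\mu\bI$ and $\|\bu\|_{\mathbf H}^2:=\bu^\top\mathbf H\bu$. By~\eqref{eq:U}, $\|\bu\|_{\mathbf H}^2\le10\rho^2$ on $\mathcal U$. The positive semidefinite matrices $\mathbf Y_\ell:=\mathbf H^{-1/2}\bA_\ell^\top\bA_\ell\mathbf H^{-1/2}$ satisfy $\sum_\ell\mathbf Y_\ell\preceq\bI$. When $p_\ell<1$, they also satisfy $\nm{\mathbf Y_\ell}/p_\ell\le2/(\mu M)$. Apply Lemma~\ref{lem:bern}(ii) to $(\xi_\ell/p_\ell-1)\mathbf Y_\ell$ with $V=K=2/(\mu M)$. With $\bP_\ell:=\xi_\ell\bA_\ell/\sqrt{p_\ell}$, this gives
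\[
\sup_{\bu\in\mathcal U}\Big|\sum_\ell\nm{\bP_\ell\bu}^2-\nm{\bA\bu}^2\Big|=O(\sqrt\theta\,\rho^2).
\]
Condition on such $\xi_\ell$ and apply Lemma~\ref{lem:chaos} to $\mathcal U$. Here $D\le2\rho$. The unit $\ell_1$ ball has width at most $\sqrt{2\log(2d)}$, so~\eqref{eq:U} and~\eqref{eq:basic} give $\Gamma=O(\sqrt{h/M}\,\OPT/\lambda)=O(\sqrt\theta\,\rho)$. Hence $|\nm{\bS\bA\bu}^2-\nm{\bA\bu}^2|=O(\sqrt\theta\,\rho^2)$ on $\mathcal U$.

\emph{Step 3: an adapted basis.} Work in the inner product defined by $\mathbf H$. Let $(\bphi_j)_{j\in J}$ be an orthonormal basis of the vectors supported on $J$, and let $\Pi$ be the orthogonal projection onto that space. For $j\notin J$, let $\bphi_j:=\be_j-\Pi\be_j$. Then $\|\bphi_j\|_{\mathbf H}^2\le2$ for all $j$, so
\begin{equation}
\nm{\bA\bphi_j}^2\le2,\qquad\nm{\bA_\ell\bphi_j}^2\le2\eta_\ell/\mu. \label{eq:phi}
\end{equation}
Each $\bu\in\mathcal U$ equals $\Pi\bu+\sum_{j\notin J}u_j\bphi_j$. By Lemma~\ref{lem:struct}(i), its coefficients in the basis $(\bphi_j)$ have $\ell_1$ norm at most $\sqrt{10|J|}\,\rho+2\rho^2/\lambda\le15\rho^2/\sqrt\mu$. Expanding $\bu$ in this basis or in the standard basis gives
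\begin{equation}
\sup_{\bu\in\mathcal U}|Z_I(\bA\bu,\br)|\le\rho^2\min\Big\{\frac{15}{\sqrt\mu}\max_j|Z_I(\bA\bphi_j,\br)|,\ \frac3{\eps\lambda}\max_j|Z_I(\ba_j,\br)|\Big\}. \label{eq:twobases}
\end{equation}

\emph{Step 4: the cross term.} First let $I$ consist of the nodes with $\eta_\ell\ge\eps+\lambda^2$. These have $\bar m_\ell=M$, so~\eqref{eq:bilinear} gives $|Z_I(\bA\bphi_j,\br)|=O(\sqrt{h/M}+h/M)=O(\sqrt{\theta\mu})$.

Now let $I$ consist of the other nodes, for which $\eta_\ell/\bar m_\ell=(\eps+\lambda^2)/M$. If $\eps\le\lambda^2$, then~\eqref{eq:basic} and~\eqref{eq:phi} give
\[
\frac{\nm{\br_\ell}^2}{\bar m_\ell}\le\frac4M,\qquad\frac{\nm{\bA_\ell\bphi_j}\nm{\br_\ell}}{\bar m_\ell}\le\frac4{\sqrt\mu\,M},
\]
and again $|Z_I(\bA\bphi_j,\br)|=O(\sqrt{\theta\mu})$. If $\eps>\lambda^2$, then
\[
\frac{\nm{\bA_\ell\be_j}^2}{\bar m_\ell}\le\frac{2\eps}M,\qquad\frac{\nm{\bA_\ell\be_j}\nm{\br_\ell}}{\bar m_\ell}\le\frac{3\eps}{\lambda M},
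\]
and $|Z_I(\ba_j,\br)|=O(\sqrt\theta\,\eps\lambda)$. In every case~\eqref{eq:twobases} is $O(\sqrt\theta\,\rho^2)$.

The events used fail with total probability at most $(8d+6)e^{-h}\le\delta/2$. For small $\theta$, they give~\eqref{eq:norms} and $\mathcal D(\bS)\le\rho^2/4$. Lemma~\ref{lem:suff} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{sec:ptwo}

Fix $\bS$ satisfying~\eqref{eq:norms} and $\mathcal D(\bS)\le\rho^2/4$. The identity is one such matrix. Let $\mathcal V:=\bS\bA\,\mathcal U$ and $h:=\log(12/\delta)$. Let $\Pi$ now be the Euclidean projection onto the span of $\{\bS\ba_j:j\in J\}$. Every $\bv=\bS\bA\bu\in\mathcal V$ has $\nm\bv\le2\rho$ and
\[
\bv=\Pi\bv+\sum_{j\notin J}u_j(\bI-\Pi)\bS\ba_j .
\]
Since $\nm{\bS\ba_j}\le2$, it follows from~\eqref{eq:U} that
\[
w(\mathcal V)\le2\rho\sqrt{|J|}+\frac{4\rho^2}\lambda\sqrt{2\log(2d)},\qquad\rad(\mathcal V)\le2\rho\sqrt{|J|}+\frac{4\rho^2}\lambda.
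\]
Moreover $\sqrt{|J|}\le4\rho/\sqrt\mu$. Therefore
\[
\Gamma:=\big(w(\mathcal V)+\sqrt h\,\rad(\mathcal V)\big)/\sqrt{\widetilde m}=O(\rho^2/\sqrt{c_2}).
\]
Lemma~\ref{lem:chaos}, with one block and $\bP_1=\bI$, gives $|\nm{\widetilde\bS\bv}^2-\nm\bv^2|=O(\Gamma)$ on $\mathcal V$, because $\rho\le1$.

For the cross term, write $\bS\br=\nm{\bS\br}\,\be$ with $\be$ a unit vector, and let $\chi:=\nm{\widetilde\bS\be}$. By rotation invariance, $\widetilde\bS^\top\widetilde\bS\be-\be$ is distributed as
\[
(\chi^2-1)\be+\chi(\bI-\be\be^\top)\bg/\sqrt{\widetilde m},
\]
with $\bg$ independent of $\chi$. Lemma~\ref{lem:bern}(i) gives $|\chi^2-1|=O(\sqrt{h/\widetilde m})$. Jensen's inequality and Gaussian concentration give $\sup_{\bv\in\mathcal V}|\ip{(\bI-\be\be^\top)\bg}\bv|\le w(\mathcal V)+\sqrt{2h}\,\rad(\mathcal V)$ with probability at least $1-e^{-h}$. Thus $|\ip{\widetilde\bS\bv}{\widetilde\bS\bS\br}-\ip\bv{\bS\br}|=O(\Gamma)$ on $\mathcal V$.

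These bounds fail with total probability at most $5e^{-h}\le\delta/2$. When they hold, $\mathcal D(\widetilde\bS\bS)\le\rho^2/4+O(\Gamma)\le\rho^2/2$, and Lemma~\ref{lem:suff} applies.\qed

\subsection{Proof of Theorem~\ref{thm:ip}}
\label{sec:pip}

Dividing both arguments by $R$ and multiplying the estimate by $R^2$, we may assume $R=1$.

\emph{Step 1: a telescoping sum for one row.} Fix a row $i$, which we suppress in the notation. Let
\[
z:=(\bB\by)_i,\quad z_s:=(\bB^{(s)}\by)_i,\quad v:=(\bB\bu)_i,\quad v_s:=(\bB^{(s)}\bu)_i .
\]
Then $|z-z_s|\le t_s$ and $|v-v_s|\le t_s$. The matrices $\bB^{(s)}-\bB^{(s-1)}$ have disjoint supports and entries of magnitude less than $2t_s$. Hence
\begin{equation}
\sum_{s\ge1}\frac{|z_s-z_{s-1}|}{t_s}\le2,\qquad\sum_{s\ge1}\frac{|v_s-v_{s-1}|}{t_s}\le2. \label{eq:variation}
\end{equation}
We ignore $z_s$ until it is distinguishable from zero. Let $\sigma$ be the first level with $|z_\sigma|\ge2t_\sigma$; thus $\sigma=\infty$ exactly when $z=0$. Put $\bar z_s:=z_s$ for $s\ge\sigma$ and $\bar z_s:=0$ otherwise, and let $\Delta_s:=\bar z_s-\bar z_{s-1}$. Then
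\begin{equation}
|\bar z_s|\le2|z|,\qquad|\Delta_s|\le4|z|,\qquad\sum_{s\ge1}|\Delta_s|/t_s\le6. \label{eq:stop}
\end{equation}
The first two bounds hold because $t_s\le t_\sigma\le|z|$ for $s\ge\sigma$. The third follows from~\eqref{eq:variation}, since $|\Delta_\sigma|\le4t_\sigma+|z_\sigma-z_{\sigma-1}|$ when $1\le\sigma<\infty$. For large $s$ we have $\bar z_sv_s=zv$, so
\[
zv=\bar z_0v_0+\sum_{s\ge1}\big(\bar z_s(v_s-v_{s-1})+\Delta_sv_{s-1}\big),
\]
with finitely many nonzero terms. Define the clipped terms and the estimator by
\begin{gather*}
X_s:=[\bar z_s]_{t_s/\kappa}\,(v_s-v_{s-1})+\Delta_s\,[v_{s-1}]_{t_s/\omega},\\
E_{\kappa,\omega}(\by,\bu):=\sum_i\Big(\bar z_0v_0+\sum_{s\ge1}\frac{\xi_{is}}{\pi_s}X_s\Big).
\end{gather*}
Row $i$ of $\bB^{(s)}$ determines that row at all earlier levels, and so determines $X_s$. If this row is zero, then $X_s=0$. Level $0$ is always sent. The estimator is therefore computable from the sample.

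\emph{Step 2: bias.} We use $(|a|-c)_+\le a^2/(4c)$. Clipping changes $\bar z_s$ by at most $\kappa z^2/t_s$. Since $|v_{s-1}|\le|v|+2t_s$ and $\omega\le1/4$, it changes $v_{s-1}$ by at most $(|v|-t_s/(2\omega))_+\le\omega v^2/(2t_s)$. Summing with~\eqref{eq:variation} and~\eqref{eq:stop},
\begin{equation}
\big|\mathbb E\,E_{\kappa,\omega}(\by,\bu)-\ip{\bB\by}{\bB\bu}\big|\le2\kappa\nm{\bB\by}^2+3\omega\nm{\bB\bu}^2. \label{eq:bias}
\end{equation}

\emph{Step 3: the part that is linear in $\bu$.} Write $X_s=X_s'+X_s''$, where
\begin{align*}
X_s'&:=[\bar z_s]_{t_s/\kappa}(v_s-v_{s-1})+\Delta_s(v_{s-1}-v),\\
X_s''&:=\Delta_s\big([v_{s-1}]_{t_s/\omega}-(v_{s-1}-v)\big).
\end{align*}
This splitting is used only in the analysis. The fluctuation $\sum_{i,s}(\xi_{is}/\pi_s-1)X_s'$ is linear in $\bu$, so it suffices to bound it at the $d+1$ vectors $\bu=\be_j$. There $v=B_{ij}$, and $X'_s=0$ unless $|v|<2t_s$. In that case $v_{s-1}=0$ and, by~\eqref{eq:stop},
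\[
|X'_s|\le|v|\min\{6|z|,\ (\kappa^{-1}+6)t_s\}.
\]
Consequently
\[
\frac{|X'_s|}{\pi_s}\le\frac5{\kappa M},\qquad\sum_s\frac{(X'_s)^2}{\pi_s}\le\frac{36z^2}M\sum_{s:\,2t_s>|v|}\frac{v^2}{t_s^2}\le\frac{192z^2}M.
\]
Apply Lemma~\ref{lem:bern}(i) with $h=\log(4(d+1)/\delta)$, and take a union bound over $j$. With probability at least $1-\delta/2$, the fluctuation is bounded on the whole unit $\ell_1$ ball by
\begin{equation}
\nm{\bB\by}\sqrt{\frac{384h}M}+\frac{5h}{\kappa M}\le\kappa\nm{\bB\by}^2+\frac{101h}{\kappa M}. \label{eq:lin}
\end{equation}

\emph{Step 4: the remainder.} Clipping at $t_s/\omega$ is $1$-Lipschitz and leaves $v_{s-1}-v$ unchanged. Hence $|X''_s|\le|\Delta_s|\min\{|v|,2t_s/\omega\}$. By~\eqref{eq:stop},
\[
\frac{|X''_s|}{\pi_s}\le\frac{12}{\omega M},\qquad\sum_s\frac{(X''_s)^2}{\pi_s}\le\frac{36v^2}M.
\]
Apply Lemma~\ref{lem:bern}(i) with $h'=\log(4|\mathcal V|/\delta)$, and take a union bound over $\mathcal V$. With probability at least $1-\delta/2$, the fluctuation of the remainder is bounded, for all $\bu\in\mathcal V$, by
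\begin{equation}
\nm{\bB\bu}\sqrt{\frac{72h'}M}+\frac{12h'}{\omega M}\le\omega\nm{\bB\bu}^2+\frac{30h'}{\omega M}. \label{eq:rem}
\end{equation}
Adding~\eqref{eq:bias}, \eqref{eq:lin} and~\eqref{eq:rem} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:entry}}
\label{sec:pentry}

\subsubsection{Proof of Part (i)}
\emph{Step 1: candidates.} Let $k:=\lfloor16/\lambda^2\rfloor$ and $\gamma:=\sqrt\mu/8$. Let $\mathcal X$ be the set of $\bx\in(\gamma\mathbb Z)^d$ with at most $k$ nonzero coordinates and $\no\bx\le2/\lambda$. Such a vector is a set of at most $k$ index--value pairs, chosen from at most $4dk/\sqrt\eps$ possibilities. Hence
\[
\log|\mathcal X|\le k\log(4ed/\sqrt\eps)=O\big(\lambda^{-2}\log(2d/\eps)\big).
\]
Round the coordinates of $\bx^*$ independently and without bias to adjacent multiples of $\gamma$. The expected $\ell_1$ norm is unchanged, and the expected squared residual grows by at most $|J|\gamma^2/4\le\eps\,\OPT/16$. Some outcome $\bx^\circ$ therefore has $F(\bx^\circ)\le(1+\eps/16)\OPT$. It lies in $\mathcal X$ by Lemma~\ref{lem:struct}(i).

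\emph{Step 2: messages.} Let $T:=\lceil\log_2(4/\eps)\rceil$. For $t=0,\dots,T$ and a large constant $c_4$, let
\[
\delta_t:=2^{t-T-1}\delta,\qquad M_t:=c_4\lambda^{-2}\big(4^t\log(2d/\delta_t)+2^t\log|\mathcal X|\big).
\]
In their single message, the nodes send independent $M_t$-samples for all these $t$. We have $\sum_t\delta_t<\delta$ and $\sum_tM_t=O(M_T)$. The stated number of entries follows from~\eqref{eq:size}. The remaining steps take place at the central node, with $\omega:=2^{-10}$.

\emph{Step 3: a starting point.} For $\bx\in\mathcal X$, let $\by=(\bx,-1)$. Use sample $0$ with $R=\no\by$ to compute $\widehat F(\bx):=E_{\omega,\omega}(\by,\by)+\lambda\no\bx$. Note that $\lambda^2R^2\le2\lambda^2+4F(\bx)$. Apply Theorem~\ref{thm:ip} to each $\bx$ with failure probability $\delta_0/|\mathcal X|$. For large $c_4$, with probability at least $1-\delta_0$,
\[
|\widehat F(\bx)-F(\bx)|\le7\omega F(\bx)+\frac{\lambda^2R^2}{256}\le\frac{F(\bx)}4+\frac{\lambda^2}{64}\qquad\text{for all }\bx\in\mathcal X.
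\]
If $\widehat F(\mathbf 0)\le\lambda^2/8$, return $\mathbf 0$, which is optimal by the zero test. Otherwise $\OPT\ge\lambda^2/16$, and so $|\widehat F-F|\le F/2$ on $\mathcal X$. Let $\bx_0$ minimize $\widehat F$ over $\mathcal X$, and let $\bar F:=2\widehat F(\bx_0)$. Then
\[
\OPT\le F(\bx_0)\le\bar F\le3F(\bx^\circ)\le4\,\OPT.
\]
The set $\mathcal X':=\{\bx\in\mathcal X:\no\bx\le2\bar F/\lambda\}$ contains $\bx_0$ and $\bx^\circ$. From now on let $R:=1+4\bar F/\lambda$. Since $\lambda^2/16\le\OPT\le1$, we have $R^2=O(\OPT/\lambda^2)$.

\emph{Step 4: refinement.} For $t=1,\dots,T$, let $\by:=(\bx_{t-1},-1)$, $\bu_\bx:=(\bx-\bx_{t-1},0)$ and $\kappa:=2^{-t}\omega$. Using sample $t$, let $\bx_t$ minimize
\[
\Phi_t(\bx):=2E_{\kappa,\omega}(\by,\bu_\bx)+E_{\omega,\omega}(\bu_\bx,\bu_\bx)+\lambda\no\bx
\]
over $\mathcal X'$. Return $\bx_T$.

Write $e(\bx):=F(\bx)/\OPT-1$. We prove by induction that $e(\bx_t)\le4\cdot2^{-t}$, which holds for $t=0$. Given the earlier samples, $\by$, $R$ and $\mathcal X'$ are fixed, and $\nm{\bB\by}^2\le5\,\OPT$. Apply Theorem~\ref{thm:ip} once to the first term of $\Phi_t$, with $\mathcal V=\{\bu_\bx:\bx\in\mathcal X'\}$ and failure probability $\delta_t/2$. Apply it to the second term separately for each $\bx$, with failure probability $\delta_t/(2|\mathcal X|)$.

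The resulting error has three parts. The first is $15\omega\nm{\bB\bu_\bx}^2$. The second is $6\kappa\nm{\bB\by}^2\le2^{-t}\OPT/8$. The third collects the terms in $R^2/M_t$, and is $O(2^{-t}\OPT/c_4)$. So, with probability at least $1-\delta_t$, every $\bx\in\mathcal X'$ satisfies
\[
\big|\Phi_t(\bx)+\nm{\bB\by}^2-F(\bx)\big|\le\tfrac1{64}\nm{\bA(\bx-\bx_{t-1})}^2+\tfrac14\,2^{-t}\,\OPT.
\]
By Lemma~\ref{lem:struct}(ii), $\nm{\bA(\bx-\bx_{t-1})}^2\le2(e(\bx)+e(\bx_{t-1}))\OPT$. Hence $\Phi_t(\bx_t)\le\Phi_t(\bx^\circ)$ implies
\[
31\,e(\bx_t)\le33\,e(\bx^\circ)+2\,e(\bx_{t-1})+16\cdot2^{-t}\le65\cdot2^{-t},
\]
where we used $e(\bx^\circ)\le\eps/16\le2^{-t}$. This completes the induction, and $e(\bx_T)\le\eps$.\qed

\subsubsection{Proof of Part (ii)}
Let $\tau:=\mu/500$. Apply Theorem~\ref{thm:ip} to all pairs of standard basis vectors, with $R=1$, $\kappa=\omega=\tau/14$ and failure probability $\delta/(d+1)^2$. One sample of rate $O(\tau^{-2}\log(2d/\delta))$ then gives a matrix $\widehat{\mathbf H}$ with $\|\widehat{\mathbf H}-\bB^\top\bB\|_{\max}\le\tau$. (Medians of the estimators of~\cite{daliri} would also serve here.) Following~\cite{datta}, use semidefinite programming to find $\widetilde{\mathbf H}\succeq0$ with $\|\widetilde{\mathbf H}-\widehat{\mathbf H}\|_{\max}\le2\tau$. This program is strictly feasible at $\bB^\top\bB+\tau\bI/2$.

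With $\by=(\bx,-1)$, the function $\widetilde F(\bx):=\by^\top\widetilde{\mathbf H}\by+\lambda\no\bx$ is convex. Apply the zero test to $\widetilde F(\mathbf 0)$. If it does not return $\mathbf 0$, then $\OPT\ge\lambda^2/16$, and on the ball $\no\bx\le1/\lambda$,
\[
|\widetilde F(\bx)-F(\bx)|\le6\tau(1+\no\bx^2)\le102\,\tau F(\bx)/\lambda^2\le\eps F(\bx)/4.
\]
This ball contains $\bx^*$. Minimizing $\widetilde F$ over it to additive accuracy $\mu/64\le\eps\,\OPT/4$ gives a point with $F(\bx)\le\OPT\,(1+\eps/2)/(1-\eps/4)\le(1+\eps)\OPT$.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}
\label{sec:plower}

We give each of $N$ nodes $\Omega(d/\mu)$ random signs. If only one of these nodes has nonzero data, suitable rows at node $L$ force an $\eps$-optimal point to reveal a chosen group of its signs. A node cannot tell whether it is alone, so its message is long also when all $N$ are present.

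By~\cite[Thm.~4.4.5]{vershynin}, there is $c_5\ge1$ such that a uniformly random $m\times m'$ sign matrix has squared spectral norm at most $c_5\max\{m,m'\}$, except with probability $2e^{-\max\{m,m'\}}$. Let $c:=2^{-14}/c_5$ and $q:=\lfloor1/(32\lambda^2)\rfloor$. Let $K$ be the largest multiple of $q$ for which
\[
\eps_1:=\frac{c^2}{K\lambda^2}\ge2^{16}\eps.
\]
For small $c_0$, such a $K$ exists, $K\ge q\ge1/(64\lambda^2)$ is large, and $\eps_1\le2^{17}\eps\le1$. Put
\begin{gather*}
\alpha:=\max\{\eps_1,\lambda^2\},\qquad\beta:=\min\{\eps_1,\lambda^2\},\qquad G:=\lceil\alpha/\beta\rceil,\\
N:=\big\lfloor\min\{L-1,\ \bar\nu/\alpha,\ 1/\beta\}\big\rfloor\ge1.
\end{gather*}
Then $\alpha\beta=c^2/K$ and $NK=\Theta(\Psi)$.

\emph{Step 1: the data.} View a sign matrix $\bW\in\{\pm1\}^{NK\times GK}$ as an $N\times G$ array of $K\times K$ tiles. Call it \emph{regular} if every tile has squared norm at most $c_5K$ and $\nm\bW^2\le c_5K(N+G)$. Since $NG\le2/\beta^2\le2K^2/c^4$ and $K$ is large, at least half of all sign matrices are regular. Draw $\bW$ uniformly among the regular ones, and let $\bW_\ell$ be its $\ell$th row of tiles. Let $\mathbf E_\ell\in\mathbb R^{K\times GK}$ have $\bI_K$ in tile $1+(\ell\bmod G)$ and zeros elsewhere. Define
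\[
\mathbf T_\ell:=\sqrt c\,\big[\sqrt\alpha\,\mathbf E_\ell,\ \sqrt{\beta/K}\,\bW_\ell\big],\qquad\ell=1,\dots,N.
\]
Using $\alpha\le G\beta\le2\alpha$ and $N\beta\le1$, these matrices and their vertical stack $\mathbf T$ satisfy
\begin{equation}
\nm{\mathbf T_\ell}^2\le c(\alpha+c_5G\beta)\le\frac\alpha8,\qquad\nm{\mathbf T}^2\le c\big(\alpha\lceil N/G\rceil+c_5\beta(N+G)\big)\le\frac12. \label{eq:Tnorm}
\end{equation}
Since $GK\le2c^2/\beta^2\le2c^2d$, the number $n_c:=\lfloor(d-1)/(2GK)\rfloor$ is at least $d/(4GK)$. Take $n_c$ independent copies of $\bW$. For $\ell\le N$, let $\bA_\ell$ be the block-diagonal matrix of the corresponding copies of $\mathbf T_\ell$, padded with zero columns, and let $\bb_\ell=\mathbf 0$. Column $d$ is zero at all these nodes. The bounds~\eqref{eq:Tnorm} carry over to the $\bA_\ell$ and their stack.

Node $\ell$ holds $n_b:=n_cGK^2\ge dK/4$ signs. No value of $\bW_\ell$ has probability above $2\cdot2^{-GK^2}$. The entropy of these signs is therefore at least $n_b-n_c\ge0.99\,n_b$ bits.

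\emph{Step 2: the queries.} The nonzero columns in one half of $\mathbf T_\ell$ have squared norm $c\lambda^2$; call them \emph{pivots}. Those in the other half have squared norm $c\eps_1$; call them \emph{probes}. If $\eps_1=\lambda^2$, assign the halves arbitrarily. Each entry $s$ of $\bW_\ell$ corresponds to one pivot and one probe, whose inner product is $c\sqrt{\alpha\beta/K}\,s=\eps_1\lambda^2s$.

Since $q$ divides $K$, the signs split into groups of $q$ that lie in one tile and share a pivot. Fix a group, with pivot index $p$, probe indices $Q$ and signs $(s_i)_{i\in Q}$. The columns of $\bA_\ell$ indexed by $Q$ are either orthogonal or part of one scaled tile. Their matrix thus has squared norm at most $cc_5\eps_1$.

Let $\bt:=\lambda\bx$, $\tau:=1/32$, $I:=Q\cup\{p,d\}$ and $\Sigma:=\sum_{j\in I}t_j$. The \emph{query} for this group is the block $[\bA_L,\bb_L]$ of $q+2$ rows with squared residual
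\[
\big(2\Sigma-\tfrac12\big)^2+\big(t_p-(1+c)\tau\big)^2+\eps_1q\sum_{i\in Q}(t_i-\tau/q)^2 .
\]
It does not depend on the signs, and
\[
\nm{\bA_L}^2\le\lambda^2\big(4(q+2)+1+\eps_1q\big)\le\tfrac12,\qquad\nm{\bb_L}^2=\tfrac14+(1+c)^2\tau^2+\eps_1\tau^2\le1.
\]

We use two kinds of inputs, in which unlisted nodes hold zero. A \emph{single} input consists of one node $\ell\le N$ and a query, and has $\nu\le2$. A \emph{full} input consists of all $N$ nodes and one fixed query. By~\eqref{eq:Tnorm} and $\nm\bB^2\ge1/4$, it has $\nu\le1+N\alpha/2\le\bar\nu$. Both kinds satisfy~\eqref{eq:assume}, so both are admissible. The norms $\nm{\bb_\ell}$ are the same in all these inputs, so announcing them conveys nothing.

\emph{Step 3: an $\eps$-optimal point reveals the group.} Consider a single input. Let $\bar\bA:=\bA_\ell/\lambda$, with columns $\bar\ba_j$. Then $\nm{\bar\ba_p}^2=c$, $\ip{\bar\ba_p}{\bar\ba_i}=\eps_1s_i$ for $i\in Q$, and $|\ip{\bar\ba_p}{\bar\ba_j}|\le1$ for every $j$. Let $t_i^\circ:=\tau(1-s_i)/q$ for $i\in Q$. Substitute
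\[
\nm{\bar\bA\bt}^2=\nm{\bar\bA\bt-\tau\bar\ba_p}^2+2\tau\ip{\bar\ba_p}{\bar\bA\bt}-c\tau^2
\]
into $F$ and complete the squares. For a number $F_0$ that does not depend on $\bt$,
\begin{align*}
F(\bx)=F_0&+\big(2\Sigma-\tfrac14\big)^2+\sum_{j\in I}(|t_j|-t_j)+\sum_{j\notin I}\big(|t_j|+2\tau\ip{\bar\ba_p}{\bar\ba_j}t_j\big)\\
&+(t_p-\tau)^2+\eps_1q\sum_{i\in Q}(t_i-t_i^\circ)^2+\nm{\bar\bA\bt-\tau\bar\ba_p}^2 .
\end{align*}
All terms after $F_0$ are nonnegative. Choose $t_i=t_i^\circ$ on $Q$, $t_p=\tau$, $t_d=\frac18-\tau-\sum_{i\in Q}t_i^\circ>0$, and zero elsewhere. Then only the last of these terms remains, and so
\[
\OPT\le F_0+\frac{cc_5\eps_1}{\lambda^2}\cdot\frac{4\tau^2}q\le F_0+\frac{\eps_1\tau^2}{64}.
\]
Also $\eps\,\OPT\le\eps\le\eps_1\tau^2/64$. Every $\eps$-optimal point therefore satisfies
\[
\sum_{i\in Q}(t_i-t_i^\circ)^2\le\frac{\tau^2}{32q}.
\]
Guess $s_i=-1$ if $t_i>\tau/q$, and $s_i=1$ otherwise. A wrong guess requires $|t_i-t_i^\circ|\ge\tau/q$, so at most $q/32$ guesses are wrong.

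\emph{Step 4: message length.} From the message of node $\ell$ and the shared randomness, one can simulate the protocol on the single input for every group. This yields a guess for each of the $n_b$ signs, with average error probability at most $1/3+1/32<0.4$. The binary entropy of $0.4$ is less than $0.98$. By Fano's inequality and concavity, the signs have conditional entropy at most $0.98\,n_b$ given the message and the randomness. Hence the message has entropy at least $0.01\,n_b$ given the randomness.

Strings of length $m$ have a prefix-free encoding of length $2m+1$. The expected length of the message is therefore at least $(0.01\,n_b-1)/2=\Omega(dK)$. The message has the same distribution on the random full input. Summing over $\ell\le N$, some full input has expected cost $\Omega(dNK)=\Omega(d\,\Psi)$.\qed

\section{Conclusion}
\label{sec:conclusion}

We determined the one-round communication cost of the high-dimensional distributed LASSO up to logarithmic factors. Block-diagonal Gaussian sketches, with fewer rows than previously known, are near-optimal while the number of nodes or the heterogeneity is moderate. Beyond that point, sampling entries is better, and its cost depends on neither quantity. It remains open whether the optimal cost in this last regime can be reached with polynomial-time decoding, and what the optimal cost is when $d<\eps^{-2}+\lambda^{-4}$.

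\appendices

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{app:bits}

Take $\delta=1/3$. The hypotheses imply that $d$ is large and $\mu\ge1/d$. The better of Theorems~\ref{thm:block} and~\ref{thm:entry}(i), chosen from the known parameters, sends $O(d\,\Psi\log d)$ numbers in expectation. We show that $O(\log(dL))$ bits per number suffice. Let $\zeta:=(dL)^{-10}$.

Suppose that two data matrices have at most $Ld^2$ rows, have entries bounded by $3$, and differ entrywise by at most $(dL)^{-6}$. On the ball $\no\bx\le2/\lambda$, their LASSO objectives differ by at most
\begin{equation}
Ld^2\cdot6(dL)^{-6}\cdot(3/\lambda)^2\le\mu/200. \label{eq:round}
\end{equation}

\emph{Block-diagonal sketch.} The sketch has at most $L\lceil M\rceil\le Ld^2$ rows. The nodes clip its entries to $[-2,2]$ and round them to multiples of $\zeta$. On the event of Section~\ref{sec:pblock}, clipping has no effect, by~\eqref{eq:norms}. By~\eqref{eq:norms} and~\eqref{eq:round}, the rounded objective at $\mathbf 0$ is accurate enough for the zero test. If the test does not return $\mathbf 0$, then $\rho^2\ge\mu/16$. The central node then minimizes the rounded objective over $\no\bx\le1/\lambda$. The result satisfies $F_\bS(\bx)\le F_\bS(\bx^*)+\mu/100$, and is $\eps$-optimal by Lemma~\ref{lem:suff}.

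\emph{Entry-sampling sketch.} Each node first replaces $\bB_\ell$ by a matrix with at most $d+1$ rows and the same Gram matrix, which leaves $F$ unchanged. It multiplies this matrix by $1-(dL)^{-7}$ and rounds the entries to multiples of $\zeta$. The total rounding error has spectral norm at most $\zeta\sqrt L(d+1)\le(dL)^{-7}$. The new data thus satisfies~\eqref{eq:assume}, and~\eqref{eq:round} applies. Run the protocol of Theorem~\ref{thm:entry}(i) on it with accuracy $\eps/2$, and suppose that its estimates succeed.

If the zero test returns $\mathbf 0$, then $\nm\bb^2\le3\lambda^2/16+\mu/200\le\lambda^2/4$, so $\mathbf 0$ is optimal for the original data. Otherwise $\OPT\ge\lambda^2/16-\mu/200\ge\lambda^2/20$, and the output satisfies
\[
F(\bx)\le(1+\eps/2)(\OPT+\mu/200)+\mu/200\le(1+\eps)\OPT.
\]
The value, position and sample index of an entry take $O(\log(dL))$ bits. A nonzero entry has magnitude at least $\zeta$, so it first becomes eligible at a level $O(\log(dL))$. Its sampling probabilities decrease geometrically from there. The level labels therefore also cost $O(\log(dL))$ bits per entry on average.\qed

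\begin{thebibliography}{99}
\bibitem{tibshirani} R. Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Statist. Soc. B}, vol.~58, 1996.
\bibitem{mai} T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, ``Optimal sketching bounds for sparse linear regression,'' in \emph{Proc. AISTATS}, 2023, arXiv:2304.02261.
\bibitem{sck} Shashank S, M. Chakraborty, and S. Kar, ``Communication-efficient distributed sketching for sparse linear regression,'' arXiv:2611.38558, 2026.
\bibitem{srinivasa} R. S. Srinivasa, M. A. Davenport, and J. Romberg, ``Localized sketching for matrix multiplication and ridge regression,'' arXiv:2003.09097, 2020.
\bibitem{daliri} M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang, ``Sampling methods for inner product sketching,'' arXiv:2309.16157, 2023.
\bibitem{daliri2} M. Daliri, J. Freire, D. Li, and C. Musco, ``Matrix product sketching via coordinated sampling,'' arXiv:2501.17836, 2025.
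\bibitem{vww} S. S. Vempala, R. Wang, and D. P. Woodruff, ``The communication complexity of optimization,'' in \emph{Proc. SODA}, 2020.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' in \emph{Proc. STOC}, 2024.
\bibitem{lee} J. D. Lee, Q. Liu, Y. Sun, and J. E. Taylor, ``Communication-efficient sparse regression,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{yang} L. Yang, B. Garner, S. Shafaei, and C. Lan, ``Distributed sketching on data partitions for OLS regression,'' arXiv:2607.07888, 2026.
\bibitem{kacham} P. Kacham and D. P. Woodruff, ``Sketching algorithms and lower bounds for ridge regression,'' arXiv:2204.06653, 2022.
\bibitem{sarlos} T. Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' in \emph{Proc. FOCS}, 2006.
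\bibitem{pw15} M. Pilanci and M. J. Wainwright, ``Randomized sketches of convex programs with sharp guarantees,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{brt} P. J. Bickel, Y. Ritov, and A. B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol.~37, 2009.
\bibitem{ako} A. Andoni, R. Krauthgamer, and K. Onak, ``Streaming algorithms via precision sampling,'' in \emph{Proc. FOCS}, 2011.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol.~63, 2015.
\bibitem{pw16} M. Pilanci and M. J. Wainwright, ``Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{datta} A. Datta and H. Zou, ``CoCoLasso for high-dimensional error-in-variables regression,'' \emph{Ann. Statist.}, vol.~45, 2017.
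\bibitem{cw} K. L. Clarkson and D. P. Woodruff, ``Numerical linear algebra in the streaming model,'' in \emph{Proc. STOC}, 2009.
\bibitem{woodruff} D. P. Woodruff, ``Low rank approximation lower bounds in row-update streams,'' in \emph{Proc. NIPS}, 2014.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}

\end{document}
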